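# A SHORT PROOF AND A CORRECTION OF THE AVERAGE PERFORMANCE BOUNDS FOR THE SPARSEST APPROXIMATION

Claude

*Autonomous unpublished manuscript*

□ *Let $A$ be a dictionary in $\mathbb R^N$ and let $\|\cdot\|$ and $\delta$ be two norms. Malgouyres and Nikolova gave two-sided bounds on the volume of the data in a $\delta$-ball that lie within $\|\cdot\|$-distance $\tau$ of a combination of $K$ columns of $A$. We give a short, self-contained proof based on one lemma about cylinders and one quadratic form. The published lower bound is false for some dictionaries, because its error term omits the angles between the subspaces spanned by the columns. We prove it, for all dictionaries and all norms, with the missing factor restored, and we show that this factor has the right order. The upper bound and the asymptotic formulas are obtained in a stronger form. So is the published lower bound in every case where the original argument is valid.*

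**Keywords** Dictionary; $\ell_0$ norm; Principal angles; Sections of convex bodies; Sparse approximation.

**AMS Subject Classification** Primary 41A25, 41A63; Secondary 52A20, 52A38.

## 1. INTRODUCTION

### 1.1. The Problem

Fix a real $N\times M$ matrix $A$ of rank $N$, a norm $\|\cdot\|$ on $\mathbb R^N$ and a tolerance $\tau>0$. Writing $\ell_0(u)$ for the number of nonzero entries of $u$, consider for $d\in\mathbb R^N$ the problem

$$(\mathscr P_d):\qquad \text{minimize } \ell_0(u)\quad\text{subject to }\|Au-d\|\le\tau,$$

with optimal value $\operatorname{val}(\mathscr P_d)$. Suppose that $d$ is drawn uniformly from the ball $B_\delta(\theta)=\{x:\delta(x)\le\theta\}$ of a second norm $\delta$. The law of $\operatorname{val}(\mathscr P_d)$ is then determined by the Lebesgue measures

$$\mu_K\overset{\text{def}}=\mathbb L^N\big(\Sigma_K^\tau\cap B_\delta(\theta)\big),\qquad \Sigma_K^\tau\overset{\text{def}}=\{d:\operatorname{val}(\mathscr P_d)\le K\},\qquad K=0,\dots,N.$$

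### 1.2. Earlier Work on Average Performance

The main result of Malgouyres and Nikolova [11, Theorem 2] bounds $\mu_K$ from both sides; see also their note [10]. They write $\Sigma_K^\tau$ as a union of cylinders, measure each cylinder using the triangle inequality, and subtract the pairwise overlaps. We keep this outline, which is theirs. We know of no other proof of their theorem and of no earlier correction.

For data on the complex Euclidean sphere, Akçakaya and Tarokh [1] use a union bound over the same kind of subspaces. Other average-case questions are treated in [12, 13].

### 1.3. Related Results in Geometry

Our tools are classical, and we prove what we use. Among parallel sections of a symmetric convex body, the central one is the largest. This is a consequence of Brunn's principle, see [7]. We obtain it by Steiner symmetrization [2], applied once in each coordinate direction, as is done with compressions in [4, 8].

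It is also well known that the overlap of the neighborhoods of two subspaces is governed by their angles; see [5, Lemma 2.1], [6, section 6.6] and [9, section 3]. We need a version with explicit constants inside an arbitrary norm ball.

### 1.4. Framework and Notations

We write $B_f(r)$ for the closed ball of radius $r$ of a norm $f$, $P_W$ for the orthogonal projection onto $W$, and $\alpha(n)$ for the volume of the Euclidean unit ball of $\mathbb R^n$. By convention, $\mathbb L^0$ is the counting measure and $0^0=1$. Let $\eta_1,\eta_2$ be constants, chosen in terms of the norms alone, such that $\delta\le\eta_1\|\cdot\|_2$ and $\|\cdot\|_2\le\eta_2\|\cdot\|$. Put $\eta=\eta_1\eta_2$. For a subspace $W$, set

$$m(W)\overset{\text{def}}=\mathbb L^{\dim W}\big(W\cap B_\delta(1)\big).$$

Let $\mathcal V_K$ be the finite set of $K$-dimensional subspaces spanned by columns of $A$. For $V\in\mathcal V_K$, define

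$$S_V\overset{\text{def}}=P_{V^\perp}B_{\|\cdot\|}(1),\qquad C_V\overset{\text{def}}=\mathbb L^{N-K}(S_V)\,m(V),\qquad \mathbf C_K\overset{\text{def}}=\sum_{V\in\mathcal V_K}C_V .$$

Orthogonal projections do not increase Euclidean length, so

$$\|u\|_2\le\eta_2\quad\text{and}\quad\delta(u)\le\eta\qquad\text{for all }u\in S_V. \tag{1}$$

Let $\hat\lambda_K\in[0,\eta]$ be any number that bounds $\delta$ on all the sets $S_V$, $V\in\mathcal V_K$. This covers every choice allowed in [11].

The symbol $\sum_{\{V,V'\}}$ denotes a sum over unordered pairs of distinct elements of $\mathcal V_K$. It is empty if $K\in\{0,N\}$. For such a pair we always write $W=V\cap V'$ and $k=\dim W\le K-1$, and we put

$$Q_{V,V'}\overset{\text{def}}=\alpha(N-k)\,(2\eta_2)^{N-k}\,m(W).$$

In these notations, Theorem 2 of [11] asserts that, for $\theta\ge\Lambda_K\tau$,

$$\mu_K\le \mathbf C_K\tau^{N-K}(\theta+\hat\lambda_K\tau)^K, \tag{2}$$

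$$\mu_K\ge \mathbf C_K\tau^{N-K}(\theta-\hat\lambda_K\tau)^K-2\sum_{\{V,V'\}}Q_{V,V'}\,\tau^{N-k}(\theta+\hat\chi_{K,k}\tau)^k. \tag{3}$$

Here $\hat\chi_{K,k}\in[0,3\eta]$ and $\Lambda_K\in[\hat\lambda_K,3\eta]$ are further constants whose definitions we shall not need. The factor $2$ appears because [11] sums over ordered pairs.

We need one new quantity. Let

$$G\overset{\text{def}}=2(P_{V^\perp}+P_{V'^\perp}),\qquad \Delta_{V,V'}\overset{\text{def}}=\big(\text{product of the nonzero eigenvalues of }G\big)^{1/2}, \tag{4}$$

where eigenvalues are counted with multiplicity. Since $G$ is positive semidefinite, $\Delta_{V,V'}>0$.

### 1.5. Our Contribution

- Inequality (3) cannot be proved as printed. Section 6 gives a counterexample with two columns in the Euclidean plane and locates the faulty step.
- Theorem 1 gives (2), and it gives (3) with $2Q_{V,V'}$ replaced by $Q_{V,V'}/\Delta_{V,V'}$. No hypothesis is added. The shifts $+\hat\lambda_K\tau$ and $+\hat\chi_{K,k}\tau$ disappear, and so does the threshold $\Lambda_K$.
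- The overlap of two cylinders is the main difficulty in [11]. We handle it by adding two squared distances, which places the overlap in a cylinder over an ellipsoid. This removes the three auxiliary norms of [11], its decomposition of $W^\perp$, and the constants needed to compare those norms with $\delta$.

The entire proof consists of Proposition 1, Lemma 1, Proposition 2 and a few lines in section 4. It uses no result of [11].

## 2. THE DATA WITH A $K$-SPARSE SOLUTION

**Proposition 1.** *The set $\Sigma_K^\tau$ is the union, over $V\in\mathcal V_K$, of the closed cylinders*

$$T_V\overset{\text{def}}=\{x:P_{V^\perp}x\in\tau S_V\}=V+\tau S_V .$$

*Proof.* Each $V\in\mathcal V_K$ has a basis of $K$ columns. Conversely, since $A$ has rank $N$, any set of at most $K$ columns lies in some $V\in\mathcal V_K$. So $\Sigma_K^\tau$ is the union of the sets $V+B_{\|\cdot\|}(\tau)$. Such a set equals $T_V$ because $V=\ker P_{V^\perp}$, and it is closed because $S_V$ is compact. □

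Thus $\mu_K$ is the measure of the union of the compact sets

$$E_V\overset{\text{def}}=T_V\cap B_\delta(\theta),\qquad V\in\mathcal V_K.$$

## 3. PRELIMINARIES ON CYLINDERS

### 3.1. Measuring One Cylinder

**Lemma 1.** *Let $W\subset\mathbb R^N$ be any subspace, let $k=\dim W$, let $S\subset W^\perp$ be compact, and let $\theta>0$. Put $Z=(W+S)\cap B_\delta(\theta)$.*

(i) *We have $\mathbb L^N(Z)\le\mathbb L^{N-k}(S)\,m(W)\,\theta^k$.*

(ii) *If $\rho\in[0,\theta]$ and $\delta\le\rho$ on $S$, then $\mathbb L^N(Z)\ge\mathbb L^{N-k}(S)\,m(W)\,(\theta-\rho)^k$.*

The proof, which needs only convexity and Fubini's theorem, is in Appendix A.1.

### 3.2. Measuring the Overlap of Two Cylinders

**Proposition 2.** *For distinct $V,V'\in\mathcal V_K$ and all $\tau,\theta>0$,*

$$\mathbb L^N(E_V\cap E_{V'})\le\frac{Q_{V,V'}}{\Delta_{V,V'}}\,\tau^{N-k}\theta^k .$$

*Proof.* The symmetric operator $G$ in (4) satisfies

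$$\langle Gx,x\rangle=2\|P_{V^\perp}x\|_2^2+2\|P_{V'^\perp}x\|_2^2. \tag{5}$$

Hence its kernel is $W=V\cap V'$, and its restriction $G_0$ to $W^\perp$ is positive definite with determinant $\Delta_{V,V'}^2$.

On $T_V\cap T_{V'}$, the form (5) is at most $(2\eta_2\tau)^2$ by (1). Therefore $T_V\cap T_{V'}\subset W+S$, where

$$S=\{u\in W^\perp:\langle G_0u,u\rangle\le(2\eta_2\tau)^2\}.$$

This ellipsoid is the image under $G_0^{-1/2}$ of the Euclidean ball of radius $2\eta_2\tau$ in $W^\perp$. Its measure is thus $\alpha(N-k)(2\eta_2\tau)^{N-k}/\Delta_{V,V'}$. Now apply Lemma 1(i). □

The next two remarks explain the factor $\Delta_{V,V'}$. They are not used in the proof of the theorem.

**Remark 1.** If $\phi_1,\dots,\phi_{K-k}$ are the nonzero principal angles between $V$ and $V'$, then (see Appendix A.2)

$$\Delta_{V,V'}=2^{N-K}\sin\phi_1\cdots\sin\phi_{K-k}. \tag{6}$$

**Remark 2.** Choose $r>0$ with $B_{\|\cdot\|_2}(r)\subset B_{\|\cdot\|}(1)$. By (5), the set $T_V\cap T_{V'}$ contains the cylinder $\{x:\langle Gx,x\rangle\le2r^2\tau^2\}$. For fixed $\tau$, Lemma 1(ii) then gives

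$$\liminf_{\theta\to\infty}\frac{\mathbb L^N(E_V\cap E_{V'})}{\tau^{N-k}\theta^k}\ge\Big(\frac r{\sqrt2\,\eta_2}\Big)^{N-k}\frac{Q_{V,V'}}{\Delta_{V,V'}} .$$

So Proposition 2 is sharp for every pair, up to a factor that depends only on the norm $\|\cdot\|$ and the dimensions.

## 4. MEASURING THE DATA WITH A $K$-SPARSE SOLUTION

**Theorem 1.** *For every dictionary $A$ of rank $N$, all norms $\|\cdot\|$ and $\delta$, every $K\in\{0,\dots,N\}$ and all $\tau,\theta>0$,*

$$\mu_K\le\mathbf C_K\,\tau^{N-K}\theta^K. \tag{7}$$

*If $\theta\ge\hat\lambda_K\tau$, then also*

$$\mu_K\ge\mathbf C_K\,\tau^{N-K}(\theta-\hat\lambda_K\tau)^K-\sum_{\{V,V'\}}\frac{Q_{V,V'}}{\Delta_{V,V'}}\,\tau^{N-k}\theta^k. \tag{8}$$

*Proof.* A point of $\bigcup_VE_V$ belongs to some number $n\ge1$ of the sets $E_V$, and $n-\binom n2\le1\le n$. Integrating over the union gives Bonferroni's inequalities

$$\sum_V\mathbb L^N(E_V)-\sum_{\{V,V'\}}\mathbb L^N(E_V\cap E_{V'})\le\mu_K\le\sum_V\mathbb L^N(E_V).$$

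Apply Lemma 1 to the subspace $V$, with $S=\tau S_V$ and $\rho=\hat\lambda_K\tau$. It yields

$$C_V\tau^{N-K}(\theta-\hat\lambda_K\tau)^K\le\mathbb L^N(E_V)\le C_V\tau^{N-K}\theta^K,$$

where only the left inequality requires $\theta\ge\hat\lambda_K\tau$. Sum over $V$ and bound the overlaps by Proposition 2. □

We now compare this with the published statement.

**Corollary 1.** *Let $\theta\ge\Lambda_K\tau$.*

(i) *Inequality (2) holds for every dictionary.*

(ii) *Inequality (3) holds for every dictionary once $2Q_{V,V'}$ is replaced by $Q_{V,V'}/\Delta_{V,V'}$.*

(iii) *Inequality (3) holds as printed if $\Delta_{V,V'}\ge\frac12$ for all pairs. In particular, it holds if the projections $P_V$, $V\in\mathcal V_K$, commute.*

*Proof.* The inequalities follow from Theorem 1, since $\Lambda_K\ge\hat\lambda_K\ge0$ and $\hat\chi_{K,k}\ge0$. If $P_V$ and $P_{V'}$ commute, each nonzero eigenvalue of $G$ is $2$ or $4$, so $\Delta_{V,V'}\ge1$. □

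As section 6 explains, the argument of [11] is valid only in the commuting case.

**Remark 3.** Formula (3) can also be kept verbatim for every dictionary if $\eta_2$ is allowed to depend on $A$. Indeed, $Q_{V,V'}$ is proportional to $\eta_2^{N-k}$, and $N-k\ge2$ for every pair. So it suffices to multiply $\eta_2$, in the definition of $Q_{V,V'}$, by $\max\{1,(2\min\Delta_{V,V'})^{-1/2}\}$.

## 5. STATISTICAL CONSEQUENCES

**Proposition 3.** *Let $d$ be uniform on $B_\delta(\theta)$. Put $t=\tau/\theta$ and $b=\mathbb L^N(B_\delta(1))$. If $\hat\lambda_Kt\le1$, then*

$$\mathbf C_Kt^{N-K}(1-\hat\lambda_Kt)^K-\sum_{\{V,V'\}}\frac{Q_{V,V'}}{\Delta_{V,V'}}t^{N-k}\;\le\; b\,\mathbb P\big(\operatorname{val}(\mathscr P_d)\le K\big)\;\le\;\mathbf C_Kt^{N-K}.$$

*For a fixed dictionary and fixed norms, as $t\to0$,*

$$\mathbb P\big(\operatorname{val}(\mathscr P_d)\le K\big)=\frac{\mathbf C_K}{b}\,t^{N-K}+O(t^{N-K+1}),\qquad \mathbb E\big(\operatorname{val}(\mathscr P_d)\big)=N-\frac{\mathbf C_{N-1}}b\,t+O(t^2).$$

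*Proof.* Divide (7) and (8) by $b\,\theta^N$. The first expansion follows because $k\le K-1$ for every pair. The second follows from

$$\mathbb E\big(\operatorname{val}(\mathscr P_d)\big)=N-\sum_{K=0}^{N-1}\mathbb P\big(\operatorname{val}(\mathscr P_d)\le K\big).\qquad\square$$

The asymptotic formulas of [11, Remark 5, Proposition 5, Theorem 3] are therefore correct for every dictionary.

## 6. ILLUSTRATION: TWO LINES IN THE EUCLIDEAN PLANE

Take $N=M=2$, $K=1$, $\tau=1$ and $\|\cdot\|=\delta=\|\cdot\|_2$, with $\eta_1=\eta_2=\hat\lambda_1=1$. Given $\theta\ge3$, let the columns of $A$ be $(1,\varepsilon)$ and $(1,-\varepsilon)$, where $\varepsilon=1/(10\theta)$.

Each of the two lines has $C_V=4$. Their pair has $k=0$ and $Q_{V,V'}=4\pi$. Since $\Lambda_1\le3$, inequality (3) claims that

$$\mu_1\ge8(\theta-1)-8\pi .$$

However, every $x\in\Sigma_1^1\cap B_\delta(\theta)$ satisfies

$$|x_1|\le\theta\qquad\text{and}\qquad|x_2|\le\varepsilon|x_1|+\sqrt{1+\varepsilon^2}\le1.2 .$$

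Hence $\mu_1\le4.8\,\theta$. For $\theta=100$, (3) would give $\mu_1>766$, whereas $\mu_1\le480$. Any other choice of $\eta_1,\eta_2$ independent of $A$ gives a claimed bound $8\theta-O(1)$, which also fails for large $\theta$.

The error comes from equation (72) of [11], which reads

$$V^\perp=(V^\perp\cap V'^\perp)\oplus(V^\perp\cap V').$$

This identity says that $V^\perp$ is invariant under $P_{V'}$, so it holds exactly when $P_V$ and $P_{V'}$ commute. For the two lines above, its right side is $\{0\}$.

In general, two strips of half-width $\tau$ crossing at an angle $\phi$ meet in a rhombus of area $4\tau^2/\sin\phi$. Proposition 4 of [11] bounds this area by $4\pi\tau^2$, which is false for small $\phi$. Our Proposition 2 gives $2\pi\tau^2/\sin\phi$.

## 7. CONCLUSION AND PERSPECTIVES

The constant $\mathbf C_K$ identified by Malgouyres and Nikolova does govern the probability of a $K$-sparse solution, and their leading term is in fact an upper bound for all $\tau$ and $\theta$. How small $\tau/\theta$ must be for this term to be accurate depends on the angles between the subspaces. A nearly repeated column increases $\mathbf C_1$ as much as the column it copies, yet it hardly changes $\mu_1$ at a fixed tolerance. When dictionaries are compared at a fixed tolerance, it would therefore be natural to use the whole right side of (8) as the criterion.

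## APPENDIX

### A.1. Proof of Lemma 1

Choose an orthonormal basis $e_1,\dots,e_N$ whose first $k$ vectors span $W$, and write points as $(w,u)\in W\times W^\perp$. For a set $F$, let $F_u=\{w:(w,u)\in F\}$. With $D=B_\delta(\theta)$, Fubini's theorem gives

$$\mathbb L^N(Z)=\int_S\mathbb L^k(D_u)\,du .$$

*Assertion (i).* Since $\mathbb L^k(D_0)=m(W)\theta^k$, it suffices to show that $\mathbb L^k(D_u)\le\mathbb L^k(D_0)$.

Given a compact convex set $F$ and $i\le k$, slide each chord of $F$ parallel to $e_i$ along its own line until it is centered on $e_i^\perp$. The result is

$$\sigma_iF=\Big\{y+\tfrac{s-s'}2\,e_i:\ y\perp e_i,\ \ y+se_i\in F,\ \ y+s'e_i\in F\Big\}.$$

It has three properties.

- It is compact and convex, being a linear image of a compact convex set of triples $(y,s,s')$.
- Chord lengths are unchanged, so $\mathbb L^k((\sigma_iF)_u)=\mathbb L^k(F_u)$ for every $u$, by Fubini's theorem.
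- It is invariant under $x_i\mapsto-x_i$, and under every change of signs of the coordinates that leaves $F$ invariant.

Put $F=\sigma_k\cdots\sigma_1D$. Since $D=-D$, the set $F$ is invariant under both $(w,u)\mapsto(-w,-u)$ and $(w,u)\mapsto(-w,u)$. If $(w,u)\in F$, it follows that $(w,-u)\in F$, and then $(w,0)\in F$ by convexity. Thus $F_u\subset F_0$, and

$$\mathbb L^k(D_u)=\mathbb L^k(F_u)\le\mathbb L^k(F_0)=\mathbb L^k(D_0).$$

*Assertion (ii).* For $u\in S$, the triangle inequality shows that $D_u$ contains $W\cap B_\delta(\theta-\rho)$, whose measure is $m(W)(\theta-\rho)^k$. □

### A.2. Proof of Formula (6)

The singular value decomposition provides orthonormal bases $(v_i)$ of $V\cap W^\perp$ and $(v_i')$ of $V'\cap W^\perp$ with $\langle v_i,v_j'\rangle=0$ for $i\ne j$ and $\langle v_i,v_i'\rangle=\cos\phi_i$, where $0<\phi_i\le\pi/2$. These $\phi_i$ are the nonzero principal angles [3].

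The space $W^\perp$ is the orthogonal sum of the $K-k$ planes $\operatorname{span}\{v_i,v_i'\}$ and of $(V+V')^\perp$. In the $i$th plane, $v_i\pm v_i'$ are eigenvectors of $G$ with eigenvalues $2(1\mp\cos\phi_i)$, whose product is $4\sin^2\phi_i$. On $(V+V')^\perp$, which has dimension $N-2K+k$, the operator $G$ is multiplication by $4$. Hence $\Delta_{V,V'}^2=4^{N-K}\prod_i\sin^2\phi_i$. □
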